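# Convergence of nonmonotone quasi-Newton line search methods under a weak angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi and Shen proved that their nonmonotone line search drives the gradient to zero if every direction satisfies the angle condition and the quasi-Newton matrices are bounded above and below along the directions. We weaken these requirements for the same objective functions, which are bounded below, have a Lipschitz gradient and may be nonconvex. For quasi-Newton directions from the BFGS update, or from the restricted Broyden class bounded away from DFP, we prove $\liminf\|g_k\|=0$ with neither matrix bound. The angle condition is needed only where both the gradient and the direction stay away from zero. An example shows that the lower limit cannot be replaced by the limit. Under the full angle condition the limit is recovered, also for DFP, if the lower bound holds at the uphill iterations. For BFGS with restarts in place of skipped updates, the lower bound alone makes the mean gradient norm over $K$ iterations $o(K^{-1/2})$. If a Łojasiewicz inequality also holds, the iterates converge.

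*MSC:* 90C30; 90C53; 65K05

*Keywords:* Unconstrained optimization; Nonmonotone line search; Quasi-Newton method; Nonconvex function; Convergence

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

in which $f$ is continuously differentiable with gradient $g$. A line search method for (1) computes

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,2,\ldots, \tag{2}$$

with $\alpha_k>0$ and $g_k^Td_k<0$. Throughout, $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

The Armijo rule [1] shortens a trial step until the new function value lies sufficiently far below $f_k$. Grippo, Lampariello and Lucidi [11] replaced $f_k$ by the largest of several recent values. Shi and Shen [23] refined this nonmonotone rule by using a quasi-Newton matrix $B_k$ in both the first trial step and the acceptance test.

Their main result [23, Theorem 3.1] concerns functions that are bounded below and have a Lipschitz gradient. It states that $\|g_k\|\to0$ if there are positive constants $\tau,m,M$ such that every iteration satisfies the angle condition

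$$-g_k^Td_k\ge\tau\|g_k\|\,\|d_k\| \tag{3}$$

and the two bounds

$$d_k^TB_kd_k\ge m\|d_k\|^2, \tag{4}$$

$$d_k^TB_kd_k\le M\|d_k\|^2. \tag{5}$$

Other analyses of nonmonotone methods give convergence rates [5,24], complexity bounds [10] and convergence of the iterates [15,21]. They rest on similar hypotheses, namely sufficient descent or a relative error condition, which prevent the direction from being much shorter than the gradient. In a quasi-Newton method the direction is $d_k=-B_k^{-1}g_k$ and $B_k$ comes from an update formula. Such hypotheses then assume much of what one would like to prove.

For convex functions they can be avoided. Powell [18] treated BFGS with the Wolfe search, and Byrd, Nocedal and Yuan [4] treated the restricted Broyden class except DFP. Backtracking on uniformly convex functions is covered in [3], a nonmonotone BFGS method in [12], and complexity in [9].

For nonconvex functions BFGS can fail [6,8,17], and DFP can fail even on uniformly convex functions [14]. The usual remedy is to control the update, as in the cautious method of Li and Fukushima [13]. For unmodified updates on nonconvex functions in any dimension, the closest result known to us is that of Pu and Yu [20]: with exact line searches, convergent iterates have a stationary limit.

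In this paper we keep the line search and the function class of [23], and prove the following.

- Let $d_k=-B_k^{-1}g_k$, with updates from the restricted Broyden class bounded away from DFP. Then $\liminf\|g_k\|=0$ without (4) or (5), and with the angle condition required only where $g_k$ and $d_k$ both stay away from zero (Theorem 3.1). In particular, (3) alone suffices, and so does (4) alone.
- The conclusion $\|g_k\|\to0$ holds without (5) for the whole restricted class, provided (3) holds and (4) holds whenever $f_{k+1}>f_k$. For arbitrary directions the same is true under a divergence condition weaker than (5), so that [23, Theorem 3.1] is a special case (Theorem 3.2).
- For BFGS with restarts in place of skipped updates, (4) alone yields a rate for the mean gradient norm. Together with a Łojasiewicz inequality it yields convergence of the iterates (Theorems 4.1 and 4.2).

The main tool is an inequality for $\operatorname{tr}B_k+\lambda\operatorname{tr}B_k^{-1}$. Trace estimates for $B_k$ are central in [4,18], and the traces of a matrix and its inverse were combined by Ritter [22] in a local analysis. Our inequality needs no convexity, no Wolfe curvature condition and no bound on $\|y_k\|^2/y_k^Ts_k$.

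Section 2 describes the line search and the algorithms. Sections 3 and 4 treat global convergence and the convergence rate. Section 5 gives examples that delimit the results, and Section 6 concludes.

## 2. Nonmonotone line search

The assumptions on $f$ are those of [23].

(H1): $f$ is bounded below on $R^n$.

(H2): $g$ is Lipschitz continuous, with constant $L>0$, on an open convex set containing $L_0=\{x: f(x)\le f_0\}$.

*Nonmonotone line search* [23]: Fix $\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $\delta\in[\frac12,2)$ and an integer $N\ge0$. At iteration $k$ choose an integer $N_k$ with $0\le N_k\le\min\{k,N\}$, and put

$$\bar\alpha_k=-\frac{\delta g_k^Td_k}{d_k^TB_kd_k}.$$

The step size $\alpha_k$ is the first member $\alpha$ of $\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\ldots$ for which

$$f(x_k+\alpha d_k)\le\max_{0\le j\le N_k}f_{k-j}+\sigma\alpha\left[g_k^Td_k+\tfrac12\alpha d_k^TB_kd_k\right]. \tag{6}$$

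**Algorithm (A).**

*Step 0.* Choose $x_0$ and a symmetric positive definite $B_0$. Set $k:=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Choose $d_k$ with $g_k^Td_k<0$, find $\alpha_k$ by the line search, and compute $x_{k+1}$ from (2).

*Step 3.* Choose a symmetric positive definite $B_{k+1}$, increase $k$ by one, and return to Step 1.

Write $H_k=B_k^{-1}$. When $y_k^Ts_k>0$, the restricted Broyden class consists of the updates

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi_k(s_k^TB_ks_k)w_kw_k^T,\qquad w_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}, \tag{7}$$

with $0\le\phi_k\le1$. BFGS is the case $\phi_k=0$ and DFP is the case $\phi_k=1$. These updates preserve positive definiteness and satisfy $H_{k+1}y_k=s_k$.

**Algorithm (Q).** This is Algorithm (A) with $d_k=-H_kg_k$, in which Step 3 performs one of three operations:

- an *update* by (7), allowed when $y_k^Ts_k>0$;
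- a *skip*, $B_{k+1}=B_k$;
- a *restart*, $B_{k+1}=B_0$.

**Remark 2.1.** No rule for choosing among the operations is prescribed. In particular, Algorithm (Q) includes the unmodified method, which updates whenever $y_k^Ts_k$ is positive, however small it may be. The diagonal shift used in [23] to obtain $d_k^TB_kd_k>0$ is never needed.

We assume from now on that the algorithm does not stop, so $g_k\ne0$ for all $k$. We use the notation

$$F_k=\max_{0\le j\le\min\{k,N\}}f_{k-j},\qquad a_k=-g_k^Ts_k,\qquad \pi_k=-\frac{g_k^Td_k}{\|d_k\|},\qquad u_k=\frac{(g_k^Td_k)^2}{d_k^TB_kd_k}.$$

In Algorithm (Q),

$$u_k=g_k^TH_kg_k=d_k^TB_kd_k=\pi_k\|d_k\|,\qquad a_k=\alpha_ku_k,\qquad \alpha_k\le\delta<2. \tag{8}$$

## 3. Global convergence

We replace (3)–(5) by the following weak angle condition.

(W): For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\pi_k\ge c_\varepsilon$ whenever $\|g_k\|\ge\varepsilon$ and $\|d_k\|\ge\varepsilon$.

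Condition (W) puts no restriction on the angles along a subsequence on which $d_k\to0$. It is also necessary for $\|g_k\|\to0$, because in that case each $\varepsilon$ involves only finitely many indices.

**Lemma 3.1.** *Assume* (H1) *and* (H2), *and put $\sigma_0=\sigma(1-\delta/2)$ and $c_0=2\beta(1-\sigma)/L$. In Algorithm* (A) *the line search terminates, $x_k\in L_0$, and $F_k$ is nonincreasing with a finite limit $f_\infty$. Moreover,*

$$f_{k+1}\le F_k-\sigma_0a_k,\qquad f_{k+1}\le f_k+\tfrac12L\|s_k\|^2, \tag{9}$$

$$a_k\ge\min\{\delta u_k,\ c_0\pi_k^2\}. \tag{10}$$

**Proof.** The function $\psi(t)=f(x_k+td_k)-f_k-\sigma tg_k^Td_k$ is negative for small $t>0$, and $\psi(\alpha)\le0$ implies (6). So the search terminates.

Since $\alpha_kd_k^TB_kd_k\le-\delta g_k^Td_k$, (6) gives the first inequality in (9). Hence $F_{k+1}\le F_k\le f_0$ and $x_k\in L_0$, and $F_k$ converges by (H1). The second inequality in (9) follows from (H2) and $g_k^Ts_k<0$.

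If $\alpha_k=\bar\alpha_k$, then $a_k=\delta u_k$. Otherwise $\psi(\alpha_k/\beta)>0$, so $\psi$ has a zero $t\in(0,\alpha_k/\beta)$. Then $x_k+td_k\in L_0$, and (H2) gives

$$(1-\sigma)t|g_k^Td_k|\le\tfrac12Lt^2\|d_k\|^2.$$

Therefore $a_k\ge\beta t|g_k^Td_k|\ge c_0\pi_k^2$. □

Part (i) of the next lemma adapts the argument of [11]. An estimate related to part (ii) appears in [21, Proposition 3].

**Lemma 3.2.** *Let the conditions of Lemma* 3.1 *hold.*

(i) *If, for each $t>0$, the numbers $a_k$ with $\|s_k\|\ge t$ are bounded away from zero, then $a_k\to0$.*

(ii) *If $f_{k+1}-f_k\le\Gamma a_k$ for some $\Gamma\ge0$ and all $k$, then $f_k\to f_\infty$ and*

$$\sum_{j\ge k}a_j\le\frac{N+1}{\sigma_0}\left(1+\frac{\Gamma}{\sigma_0}\right)^N(F_k-f_\infty). \tag{11}$$

(iii) *If* (4) *holds whenever $f_{k+1}>f_k$, then* (ii) *applies with $\Gamma=L/m$.*

**Proof.** For $j\ge1$ put $E_{k,j}=F_k-f_{k+j}$. By Lemma 3.1,

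$$E_{k,j}\ge\sigma_0a_{k+j-1},\qquad F_k-F_{k+N+1}=\min_{1\le j\le N+1}E_{k,j}. \tag{12}$$

(i) Suppose that $a_k$ is bounded away from zero on an infinite set $\mathcal K$. We show by induction on $j$ that $\liminf_{k\in\mathcal K}E_{k,j}>0$. For $j=1$ this follows from (12).

Assume it for $j$, and suppose that $E_{k,j+1}\to0$ along a subsequence of $\mathcal K$. Along this subsequence $a_{k+j}\to0$ by (12), so $s_{k+j}\to0$ by hypothesis. Then (9) gives

$$E_{k,j}\le E_{k,j+1}+\tfrac12L\|s_{k+j}\|^2\to0,$$

a contradiction. This completes the induction. Now (12) yields $\liminf_{k\in\mathcal K}(F_k-F_{k+N+1})>0$, which is impossible because $F_k$ converges.

(ii) By (12),

$$E_{k,j}\le E_{k,j+1}+\Gamma a_{k+j}\le(1+\Gamma/\sigma_0)E_{k,j+1}.$$

Hence $\sigma_0a_k\le(1+\Gamma/\sigma_0)^N(F_k-F_{k+N+1})$, and summation gives (11). The sequence $f_k$ is bounded below and its positive increments are summable. It therefore converges, and its limit equals that of $F_k$.

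(iii) If (4) holds at $k$, then $\|s_k\|^2\le\alpha_k\bar\alpha_kd_k^TB_kd_k/m=\delta a_k/m$. Now apply (9) and $\delta<2$. □

The next two lemmas concern a single update and do not depend on the line search. In them we omit the index $k$ and write $+$ for $k+1$.

**Lemma 3.3.** *Let $d=-Hg$, $s=\alpha d$ with $\alpha>0$, and $y^Ts>0$. Let $B_+$ be given by* (7), *and let $d_+=-H_+g_+$. Define*

$$\rho=\frac{y^Td}{u},\qquad p=\frac s\rho,\qquad q=g+\frac y\rho,\qquad \omega=q^THq,\qquad e=d_++s.$$

*Then*

$$u(\operatorname{tr}B_+-\operatorname{tr}B)=\frac{u\|y\|^2}{y^Ts}-\|g\|^2+\phi\|q\|^2, \tag{13}$$

$$u(\operatorname{tr}H_+-\operatorname{tr}H)=2e^Td-\|d\|^2-p^Td-\phi\|p-e\|^2-\frac\omega u\|d+\phi(p-e)\|^2. \tag{14}$$

*If $\phi=0$, then also*

$$u_+=\frac a\rho+\omega-2a+y^Ts. \tag{15}$$

**Proof.** We have $Bs=-\alpha g$, $s^TBs=\alpha^2u$ and $y^Ts=\alpha\rho u$. Thus $w=q/(\alpha u)$, and (7) reads

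$$B_+=\hat B+\frac\phi u qq^T,\qquad \hat B=B-\frac{gg^T}u+\frac{yy^T}{y^Ts}.$$

This gives (13).

Put $v=d/u$, $A=a/\rho$ and $r=Hq-\omega v$. Then $p=Av$ and

$$Hg=-uv,\qquad g^Tv=-1,\qquad q^Tv=0,\qquad r^Tq=r^Tg=\omega. \tag{16}$$

The inverse of the BFGS matrix $\hat B$ is

$$\hat H=\left(I-\frac{sy^T}{y^Ts}\right)H\left(I-\frac{ys^T}{y^Ts}\right)+\frac{ss^T}{y^Ts}.$$

Here $ys^T/y^Ts=(q-g)v^T$ and $ss^T/y^Ts=Avv^T$. By (16),

$$H(q-g)=r+(\omega+u)v,\qquad (q-g)^TH(q-g)=\omega+u.$$

Therefore

$$\hat H=H-rv^T-vr^T+(A-\omega-u)vv^T.$$

It follows that $\hat Hq=r$ and $q^T\hat Hq=\omega$. The Sherman–Morrison formula now gives

$$H_+=H-rv^T-vr^T+(A-\omega-u)vv^T-\frac{\phi}{u+\phi\omega}rr^T. \tag{17}$$

Since $H_+y=s$, we have $e=-H_+g$. Multiplying (17) by $g$ and using (16), we obtain

$$e=p-\frac{u}{u+\phi\omega}\,r. \tag{18}$$

So $r=(1+\phi\omega/u)z$, where $z=p-e$. Substitute this in the trace of (17) and collect the terms that contain $\omega$:

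$$\operatorname{tr}H_+-\operatorname{tr}H=-2z^Tv+(A-u)\|v\|^2-\frac\phi u\|z\|^2-\omega\left\|v+\frac\phi uz\right\|^2.$$

As $-2z^Tv=2e^Tv-2A\|v\|^2$ and $uA\|v\|^2=p^Td$, multiplication by $u$ gives (14).

Finally, $u_+=(g+y)^TH_+(g+y)=-g^Te-2a+y^Ts$. If $\phi=0$, then (16) and (18) give $-g^Te=A+\omega$. This proves (15). □

A small value of $y^Ts$ can make (13) very large. The terms responsible are bounded by multiples of $p^Td$ and $\phi\|p\|^2$, and (14) contains matching terms of the opposite sign.

**Lemma 3.4.** *In Lemma* 3.3, *suppose that $\|y\|\le L\|s\|$ and $0\le\phi\le\bar\phi<1$. Put*

$$\mu=\frac{1-\bar\phi}2,\qquad \lambda=2L^2\left(1+\frac1\mu\right),\qquad \Theta(B)=\operatorname{tr}B+\lambda\operatorname{tr}B^{-1}.$$

*Then*

$$\Theta(B_+)\le\Theta(B)+\frac{2\lambda\|d_++s\|^2-\mu\|g\|^2}{u}. \tag{19}$$

**Proof.** First,

$$\frac{u\|y\|^2}{y^Ts}\le\frac{L^2\alpha\|d\|^2}{\rho}=L^2p^Td\le\lambda p^Td. \tag{20}$$

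Next, $\|q\|\le\|g\|+L\|p\|$, so

$$\|q\|^2\le(1+\mu)\|g\|^2+\tfrac12\lambda\|p\|^2\le(1+\mu)\|g\|^2+\lambda\|p-e\|^2+\lambda\|e\|^2.$$

Since $\phi(1+\mu)\le\bar\phi+\mu=1-\mu$, (13) gives

$$u(\operatorname{tr}B_+-\operatorname{tr}B)\le-\mu\|g\|^2+\lambda\left(p^Td+\phi\|p-e\|^2+\|e\|^2\right).$$

Add $\lambda$ times (14), and use $\omega\ge0$ and $2e^Td-\|d\|^2\le\|e\|^2$. The result is (19). □

**Corollary 3.1.** *Consider Algorithm* (Q) *with $\sup_k\phi_k<1$ and with arbitrary positive step sizes in place of the line search. Suppose that $\|y_k\|\le L\|s_k\|$ for all $k$. If $d_k\to0$ and $s_k\to0$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Otherwise $\|g_k\|\ge\varepsilon>0$ for all $k$. Then $\|B_k\|\ge\varepsilon/\|d_k\|\to\infty$, so there are finitely many restarts and infinitely many updates.

For large $k$ we have $2\lambda\|d_{k+1}+s_k\|^2\le\frac12\mu\|g_k\|^2$. Also $u_k\le\|g_k\|\,\|d_k\|$. By (19), every sufficiently late update satisfies

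$$\Theta(B_{k+1})\le\Theta(B_k)-\frac{\mu\varepsilon}{2\|d_k\|}\le\Theta(B_k)-1.$$

Skips leave $\Theta$ unchanged. Hence $\Theta(B_k)\to-\infty$, although $\Theta(B_k)>0$ for all $k$. □

We can now prove the main result.

**Theorem 3.1.** *Assume* (H1) *and* (H2). *Let Algorithm* (Q), *with $\sup_k\phi_k<1$, generate an infinite sequence that satisfies* (W). *Then*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{21}$$

**Proof.** Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$, and fix $t>0$. By (W) there is $c>0$ such that $\pi_k\ge c$ whenever $\|d_k\|\ge t$. For these indices (8) and (10) give

$$a_k\ge\min\{\delta ct,\ c_0c^2\}>0. \tag{22}$$

Since $\|s_k\|\le2\|d_k\|$ and $t$ is arbitrary, Lemma 3.2(i) applies and gives $a_k\to0$. By (22), only finitely many $k$ can then satisfy $\|d_k\|\ge t$. Thus $d_k\to0$ and $s_k\to0$.

All iterates lie in $L_0$, so $\|y_k\|\le L\|s_k\|$. Corollary 3.1 now contradicts $\|g_k\|\ge\varepsilon$. □

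**Corollary 3.2.** *Assume* (H1) *and* (H2), *and fix $\tau>0$, $m>0$ and $\nu\ge1$. Suppose that $\sup_k\phi_k<1$ and that each iteration of Algorithm* (Q) *satisfies at least one of* (3) *and*

$$-g_k^Td_k\ge m\|d_k\|^\nu. \tag{23}$$

*Then* (21) *holds. In particular, either* (3) *alone or* (4) *alone is sufficient.*

**Proof.** Condition (W) holds with $c_\varepsilon=\min\{\tau\varepsilon,m\varepsilon^{\nu-1}\}$. By (8), inequality (4) is the case $\nu=2$ of (23). □

**Remark 3.1.** Tests of the form (23) are used to safeguard Newton directions [7]. One may restart whenever the prospective direction fails (23). The direction $-H_0g_k$ satisfies (3) with a constant that depends only on $B_0$. For this method, with $\sup_k\phi_k<1$, (21) therefore holds under (H1) and (H2) alone. No sufficient descent test and no bound on the matrices is needed.

The next theorem gives the full limit. It also covers DFP and general directions. The divergence condition in case (a) is modelled on trust region theory [19].

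**Theorem 3.2.** *Assume* (H1), (H2) *and* (3). *Let an infinite sequence be generated by either*

(a) *Algorithm* (A), *with $\sum_k\|d_k\|^2/(d_k^TB_kd_k)=\infty$; or*

(b) *Algorithm* (Q), *with any $\phi_k\in[0,1]$.*

*Then* (21) *holds. If, in addition,* (4) *holds for those $k$ with $f_{k+1}>f_k$, then*

$$\lim_{k\to\infty}\|g_k\|=0. \tag{24}$$

**Proof.** Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Then $\pi_k\ge\tau\varepsilon$ and $\|s_k\|=a_k/\pi_k\le a_k/(\tau\varepsilon)$. By (9) and (H1), $a_k$ is bounded, and so $f_{k+1}-f_k\le\frac12L\|s_k\|^2\le\Gamma a_k$ for some $\Gamma$. Lemma 3.2(ii) gives $\sum a_k<\infty$. Hence $s_k\to0$, and (10) gives $\sum u_k<\infty$.

In case (a) this is impossible, since $u_k=\pi_k^2\|d_k\|^2/(d_k^TB_kd_k)$.

In case (b), $\|B_k\|\ge\varepsilon^2/u_k\to\infty$, so there are infinitely many updates. At each of them the Cauchy–Schwarz inequality gives

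$$(g_{k+1}^Ts_k)^2=(g_{k+1}^TH_{k+1}y_k)^2\le u_{k+1}\,y_k^Ts_k\le Lu_{k+1}\|s_k\|^2.$$

For large $k$ we also have $|g_{k+1}^Ts_k|/\|s_k\|\ge\pi_k-L\|s_k\|\ge\tau\varepsilon/2$. Thus $u_{k+1}\ge\tau^2\varepsilon^2/(4L)$ infinitely often, which is again impossible. This proves (21).

Under the additional hypothesis, Lemma 3.2(iii) gives $\sum a_k<\infty$. By (3) and (H2),

$$\|g_{k+1}\|^2\ge\|g_k\|^2-2L\|g_k\|\,\|s_k\|\ge\|g_k\|^2-\frac{2L}\tau a_k.$$

Therefore $\|g_k\|^2\le\|g_l\|^2+(2L/\tau)\sum_{j\ge k}a_j$ for all $l>k$. Let $l\to\infty$ along a subsequence on which $g_l\to0$, and then let $k\to\infty$. This proves (24). □

Since (5) implies the condition in (a), Theorem 3.2 contains [23, Theorem 3.1].

## 4. Convergence rate

In this section we make the following assumption on the method.

(R): Algorithm (Q) uses $\phi_k=0$, never skips, and satisfies (4) for all $k$.

Thus the method restarts when $y_k^Ts_k\le0$. The safeguard of Remark 3.1 with $\nu=2$ enforces (4), with $m$ replaced by $\min\{m,\lambda_{\min}(B_0)\}$. Neither (3) nor (5) is assumed.

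**Lemma 4.1.** *Assume* (H1), (H2) *and* (R). *Then $f_k\to f_\infty$, and there are constants $C_1,C_2$ such that*

$$\sum_{j\ge k}u_j\le C_1(F_k-f_\infty),\quad k\ge0, \tag{25}$$

$$\sum_{k=0}^{K-1}\frac{\|g_k\|^2}{u_k}\le C_2K,\quad K\ge1. \tag{26}$$

*Here $C_1$ depends only on $L$, $m$ and the line search parameters, and $C_2$ only on $L$, $m$ and $B_0$.*

**Proof.** By (4) and (8), $\|d_k\|^2\le u_k/m$, so $\pi_k^2\ge mu_k$. Hence (10) gives $a_k\ge\min\{\delta,c_0m\}u_k$. Lemma 3.2(iii) now gives $f_k\to f_\infty$ and (25).

Consider an update, with the notation of Lemma 3.3 and its proof. Since $\phi=0$ and $e=d_++av$, (14) becomes

$$\operatorname{tr}H_+-\operatorname{tr}H=2d_+^Tv+(2a-u-A-\omega)\|v\|^2.$$

By (4) at the next iteration,

$$2d_+^Tv\le\frac{2\|d_+\|^2}{u_+}+\frac{u_+}2\|v\|^2\le\frac2m+\frac{u_+}2\|v\|^2.$$

Inserting (15) and using $\omega\ge0$, we get

$$\operatorname{tr}H_+-\operatorname{tr}H\le\frac2m+\left(a-u+\frac{y^Ts}2-\frac A2\right)\|v\|^2.$$

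We have $a\le2u$, $y^Ts\le4L\|d\|^2\le4Lu/m$ and $u\|v\|^2\le1/m$. Thus

$$\operatorname{tr}H_+-\operatorname{tr}H\le\frac3m+\frac{2L}{m^2}-\frac A2\|v\|^2.$$

On the other hand, (13) and (20) give $\operatorname{tr}B_+-\operatorname{tr}B\le L^2A\|v\|^2-\|g\|^2/u$.

Put $\Psi_k=\operatorname{tr}B_k+2L^2\operatorname{tr}H_k$ and $C_3=\max\{\Psi_0,\ 2L^2(3/m+2L/m^2)\}$. Every update then satisfies

$$\Psi_{k+1}+\frac{\|g_k\|^2}{u_k}\le\Psi_k+C_3. \tag{27}$$

A restart also satisfies (27), since $\Psi_{k+1}=\Psi_0$ and $\|g_k\|^2/u_k\le\|B_k\|\le\Psi_k$. Summing (27) gives (26) with $C_2=2C_3$. □

### 4.1. Rate for the gradient

**Theorem 4.1.** *Assume* (H1), (H2) *and* (R). *Then, for all $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\|g_k\|\le\left(\frac{C_1C_2(f_0-\inf f)}{K}\right)^{1/2}. \tag{28}$$

*Moreover, the left-hand side is $o(K^{-1/2})$.*

**Proof.** For $0\le J<K$, Lemma 4.1 and the Cauchy–Schwarz inequality give

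$$\left(\sum_{k=J}^{K-1}\|g_k\|\right)^2\le\sum_{k=J}^{K-1}\frac{\|g_k\|^2}{u_k}\sum_{k=J}^{K-1}u_k\le C_1C_2K(F_J-f_\infty).$$

The choice $J=0$ gives (28). For any fixed $J$ we also obtain

$$\limsup_{K\to\infty}K^{-1/2}\sum_{k=0}^{K-1}\|g_k\|\le\big(C_1C_2(F_J-f_\infty)\big)^{1/2},$$

and the right-hand side tends to zero as $J\to\infty$. □

In particular, a point with $\|g_k\|\le\varepsilon$ is reached within $O(\varepsilon^{-2})$ iterations. This is the order known for gradient-related directions [10].

### 4.2. Convergence of the iterates

We now add a Łojasiewicz inequality along the sequence.

(L): There are $C>0$ and $\theta\in[\frac12,1)$ such that $|f_k-f_\infty|^\theta\le C\|g_k\|$ for all large $k$.

**Remark 4.1.** Under the conditions of Lemma 4.1, (L) holds in two familiar cases.

First, suppose that $\|g(x)\|^2\ge c(f(x)-\inf f)$ on $L_0$ for some $c>0$, as is true for uniformly convex functions. Then $f_\infty=\inf f$ by Theorem 4.1, and (L) holds with $\theta=\frac12$.

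Second, suppose that $f$ is real analytic and $\{x_k\}$ is bounded. By [16], every point $\bar x$ has a neighbourhood on which $|f(x)-f(\bar x)|^\theta\le C\|g(x)\|$ for some $C$ and $\theta\in[\frac12,1)$. The cluster points of $\{x_k\}$ form a compact set on which $f=f_\infty$. Covering this set by finitely many such neighbourhoods and taking the largest constant and exponent gives (L).

**Theorem 4.2.** *Assume* (H1), (H2), (R) *and* (L). *Then $x_k$ converges to a stationary point $x^*$, and* (24) *holds. If $\theta=\frac12$, the convergence is at least R-linear. If $\theta>\frac12$, then*

$$\|x_k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big). \tag{29}$$

**Proof.** Put $U_k=\sum_{j\ge k}u_j$. Divide the indices into blocks $I_i=\{i(N+1),\ldots,i(N+1)+N\}$, and set

$$b_i=U_{i(N+1)},\qquad T_i=\sum_{k\in I_i}\frac{\|g_k\|^2}{u_k}.$$

The numbers $b_i$ are positive and decreasing. Let $l$ maximize $f_l$ over $I_i$. Applying (25) at the last index of $I_i$ gives $b_{i+1}\le C_1(f_l-f_\infty)$. By (L), there is a constant $C_4$ such that, for large $i$,

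$$b_{i+1}^{2\theta}\le C_4\|g_l\|^2\le C_4T_iu_l\le C_4T_i(b_i-b_{i+1}).$$

By (26), at least half of the indices $i<J$ satisfy $T_i\le2C_2(N+1)$. Hence there are constants $C_5$ and $i_0$ such that, for every $J$, at least $J/2-i_0$ indices $i<J$ satisfy

$$b_{i+1}^{2\theta}\le C_5(b_i-b_{i+1}). \tag{30}$$

We shall also use $\|s_k\|^2\le4u_k/m$, which follows from (4) and (8).

If $\theta=\frac12$, then (30) says that $b_{i+1}\le b_iC_5/(1+C_5)$. So $U_k$, and with it $\|s_k\|$, is bounded by a decreasing geometric sequence. Thus $x_k$ converges R-linearly.

If $\theta>\frac12$, we treat (30) as in [2]. When $b_{i+1}\ge b_i/2$,

$$b_{i+1}^{1-2\theta}-b_i^{1-2\theta}\ge(2\theta-1)b_i^{-2\theta}(b_i-b_{i+1})\ge\frac{2\theta-1}{4^\theta C_5}.$$

When $b_{i+1}<b_i/2$, the same difference is at least $(2^{2\theta-1}-1)b_0^{1-2\theta}$. At indices where (30) fails, the difference is still positive. Summation gives $U_k=O(k^{-1/(2\theta-1)})$, and therefore

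$$\sum_{j=k}^{2k-1}\|s_j\|\le\left(\frac{4kU_k}m\right)^{1/2}=O\big(k^{-(1-\theta)/(2\theta-1)}\big).$$

Adding these estimates for $k,2k,4k,\ldots$ proves that $x_k$ converges and that (29) holds.

In both cases $g_k\to g(x^*)$, and Theorem 4.1 shows that $g(x^*)=0$. □

For the method described in (R), this gives the linear rate of [23, Theorem 4.1] without (3) or (5), and with (L) for $\theta=\frac12$ in place of uniform convexity.

## 5. Examples

We first show that (21) cannot be strengthened to (24) in Theorem 3.1, and that the additional hypothesis of Theorem 3.2 cannot be omitted.

**Example 5.1.** Take $n=1$, $\delta=1$, $N_k=\min\{k,4\}$ and any admissible $\sigma$ and $\beta$. In one variable (3) holds with $\tau=1$, and (7) reduces to $B_{k+1}=y_k/s_k$. Define

$$t_0=\frac14,\qquad D_i=2-2t_i+t_i^2,\qquad t_{i+1}=\frac{t_iD_i}{2(2-t_i)(1+D_i)}.$$

Then $0<t_{i+1}\le t_i/3$. With $t=t_i$ and $D=D_i$, prescribe the following data.

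| $k$ | $x_k$ | $g_k$ | $B_k$ | $d_k$ |
|---|---|---|---|---|
| $5i$ | $3i$ | $-2t$ | $2t$ | $1$ |
| $5i+1$ | $3i+1$ | $-t$ | $t$ | $1$ |
| $5i+2$ | $3i+2$ | $1-t$ | $1$ | $t-1$ |
| $5i+3$ | $3i+1+t$ | $-t$ | $1/(1-t)$ | $t(1-t)$ |
| $5i+4$ | $3i+3-D$ | $-tD/(2-t)$ | $t/(2-t)$ | $D$ |

Direct substitution shows that $d_k=-g_k/B_k$, $x_{k+1}=x_k+d_k$ and $B_{k+1}=y_k/s_k>0$ for all $k$.

We construct $f$ with these gradients. Set $f(3i)=2+t_i$ and $f(3i+1)=f(3i+2)=0$. On $[x_{5i+1},x_{5i+4}]$, let $f'$ be the piecewise linear interpolant of the three prescribed gradients. There $-1\le f\le0$, and the slopes of $f'$ lie in $[0,1]$.

On $[3i,3i+1]$, $[x_{5i+4},3i+2]$ and $[3i+2,3i+3]$, use cubic Hermite interpolation. These intervals have lengths in $[9/16,1]$ and the data are bounded, so $f$ and $f''$ are bounded on them uniformly in $i$. For $x<0$, continue $f$ affinely with slope $-\frac12$. Then (H1) and (H2) hold.

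For $5i\le k\le5i+4$, test (6) with $\alpha=1$ reads

$$f_{k+1}\le2+t_i-\tfrac12\sigma u_k.$$

For $k<5i+4$ it holds because $f_{k+1}\le0$ and $u_k\le1$. For $k=5i+4$ it holds because $u_k\le2t_i$ and $t_{i+1}\le t_i/3$.

The table is therefore a run of Algorithm (Q) without skips or restarts. It satisfies (3), (5) and (W), but $g_{5i+2}\to1$.

**Remark 5.1.** Condition (W) cannot be deleted from Theorem 3.1. Dai [6] constructed a polynomial on $R^4$ and a bounded BFGS sequence whose gradients stay away from zero. Its steps are unit steps that satisfy an Armijo test. For $\delta=1$ and small $\sigma$ they also satisfy (6). Multiplying the polynomial by a smooth cutoff function equal to one near the iterates gives (H1) and (H2) without changing the run.

**Remark 5.2.** Corollary 3.1 is false for DFP. In the uniformly convex example of [14, Section 2], $s_k\to0$ and $\|g_k\|\to1$, and the matrices in Lemma 4 of that paper give $d_k\to0$. That example uses Wolfe steps, so it does not decide whether Theorem 3.1 holds for DFP with the search (6).

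## 6. Conclusions and future research

For quasi-Newton directions, the update formula does much of the work of the hypotheses (3)–(5) of [23]. In the restricted Broyden class bounded away from DFP, condition (W) gives $\liminf\|g_k\|=0$ under (H1) and (H2). If the gradients of such a method stay away from zero, some subsequence of its directions must therefore stay away from zero while becoming orthogonal to the gradients. Under (3), the full limit requires no upper bound on the matrices, and it requires the lower bound only at uphill iterations.

Three questions remain open here. We do not know whether (R) implies $\|g_k\|\to0$ without (L). The rates of Section 4 are proved only for BFGS without skips, and their extension to $\phi_k>0$ would need a substitute for (27). It also remains to decide whether Theorem 3.1 holds for DFP.
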